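# A Sharp Stability Boundary for Gradient-Guided Freezing in Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Bai and Yang proposed a hybrid continual learner that freezes more blocks when successive task gradients are aligned and fewer when they are not. We ask whether this feedback loop stays bounded over a long stream of tasks. For highly overparameterized Gaussian regression with a small gradient probe, the answer is decided by an explicit number Γ. If Γ < 2, the long-run loss on i.i.d. tasks is 2/(2−Γ) times the optimum, which is worse than training all parameters. If Γ > 2, the loss on every task grows exponentially almost surely, even when all tasks are identical and noiseless. The number Γ depends on neither task similarity nor feature correlations. For isotropic features and identical tasks, we also compute the worst loss over all freezing schedules exactly, in finite dimension. The hybrid learner approaches this worst case as its threshold is lowered. Geometrically decaying block learning rates remove the instability.

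**Index Terms:** Continual Learning, Learning Theory, Parameter Freezing, Stability.

## I. Introduction

A continual learner must fit new data without losing what it has already learned. A common precaution is to limit which parameters may move. He, Bai and Yang [1] compare *frozen training*, which updates only some parameters, with *initialized training*, which updates all of them. Their analysis covers two tasks. It motivates their Algorithm 1, which raises or lowers the number of trainable blocks according to the cosine between successive gradients.

Switching creates an effect that two tasks cannot show. While a block is frozen, the trainable blocks absorb its error as if it were label noise. When the block is released, part of the enlarged error flows back into it. Can this exchange sustain itself? Does the gradient test prevent it? How does the test compare with the worst schedule one could design?

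We answer these questions in the Gaussian linear model. The contributions are as follows.

- We find the stability boundary and the long-run loss of the hybrid algorithm, allowing correlated features, changing tasks and block learning rates (Theorem IV.4). With equal blocks, some thresholds cause divergence as soon as there are four blocks.
- We give an exact finite-dimensional formula for the worst loss over all schedules (Theorem V.2). It yields a square-root law for two training modes and a 1/e law for arbitrary depths.
- We show that the gradient test approaches this worst case, and that a learning-rate decay of 2/3 per block makes it stable (Corollaries V.3 and VI.1).

## II. Previous Research

*Empirical Research on Freezing.* Howard and Ruder [2] combine gradual unfreezing with learning rates that decay across layers. Iordache et al. [3] find that trainable depth, held fixed during a run, changes the ranking of continual learning methods. The experiments in [1] vary the depth adaptively on streams of up to 20 tasks.

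*Theoretical Research on Partial Updates.* Evron et al. [4] and Lin et al. [5] analyze long task sequences with all parameters trainable. Ju et al. [6] and He et al. [1] compare the two training modes on two tasks. Hellkvist et al. [7] give exact errors for a distributed learner that updates all blocks of a fixed partition.

In adaptive filtering, the update studied here is an affine projection step, and weighted energy identities are a standard tool for it [8]. Partial updates are known to restrict the stable step size [9]. The dispersion of random step sizes enters the sufficient stability conditions of Zhao and Sayed [10].

Three further ideas are borrowed. Pesme et al. [11] show that a convergence test based on successive stochastic gradients can behave like a coin flip, and Lemma IV.2 is in that spirit. We use perturbed Lyapunov functions, as in [12]. The invariant box in Section V is a device from the theory of asynchronous iterations [13].

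To our knowledge, neither the closed-loop stability of gradient-guided freezing nor the worst case over nested freezing schedules has been determined. The first problem has an added difficulty: the depth is chosen from the same samples that are then fitted.

## III. Problem Setup

Task $t$ supplies $X_t\in\mathbb R^{n\times d}$ with i.i.d. $N(0,\Sigma)$ rows and labels
$$y_t=X_tw_t+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\sigma^2I_n).$$
All feature matrices and noise vectors are independent. The $w_t$ are deterministic unless stated otherwise. The test loss is $L_t(\theta)=\|\theta-w_t\|_\Sigma^2+\sigma^2$, and the forgetting of task $s$ at time $t$ is $L_s(\theta_t)-L_s(\theta_s)$.

The coordinates are divided into blocks $B_1,\dots,B_K$. At *depth* $k$ the trainable set is $S_k=B_1\cup\dots\cup B_k$, of size $m_k$. Block $l$ has learning rate $\omega_l>0$; the rules of [1] have $\omega_l=1$. Define
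$$a_l=\omega_l\sum_{i\in B_l}\Sigma_{ii},\qquad A_k=a_1+\dots+a_k .$$
Let $H_k$ be the diagonal matrix equal to $\omega_l/A_k$ on $B_l$ for $l\le k$ and zero elsewhere. Thus $\operatorname{tr}(H_k\Sigma)=1$.

Note: We write $\|x\|_U^2=x^\top Ux$. Matrix norms are spectral norms, and $Z^+$ is the pseudoinverse of $Z$.

## IV. Hybrid Training vs Initialized Training

This section first states the training rules. It then analyzes one update and one decision, and combines them to locate the stability boundary.

**Training Rule A (Training at Depth $k$).** Keep the coordinates outside $S_k$ fixed and minimize $\sum_{l\le k}\|(\theta-\theta_{t-1})_{B_l}\|^2/\omega_l$ subject to $X_t\theta=y_t$. The solution is
$$\theta_t=\theta_{t-1}+\Delta_k,\qquad \Delta_k=-H_kX_t^\top(X_tH_kX_t^\top)^{-1}(X_t\theta_{t-1}-y_t).\tag{1}$$
Depth $K$ is initialized training, and smaller depths are frozen training.

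**Training Rule B (Hybrid Training).** Let $g_t$ be the gradient at $\theta_{t-1}$ of half the squared error on the first $b\le n$ samples of task $t$. Set
$$k_t=\begin{cases}\max(k_{t-1}-1,\,1)&\text{if }\cos(g_t,g_{t-1})>\tau,\\ \min(k_{t-1}+1,\,K)&\text{otherwise,}\end{cases}$$
and apply Rule A at depth $k_t$. The initial values $\theta_0$, $k_0$ and $g_0\ne0$ are arbitrary. For $b=1$ this is the loop of [1, Algorithm 1], moving one block at a time and keeping at least one block trainable.

The cosine fluctuates on the scale $d^{-1/2}$, so we write
$$\tau=z\,\frac{\sqrt{\operatorname{tr}\Sigma^2}}{\operatorname{tr}\Sigma},\qquad p=\Pr(N(0,1)>z).$$
Let $P$ be the transition matrix of the walk on $\{1,\dots,K\}$ that steps down with probability $p$ and up otherwise, staying put when a step is blocked. Its stationary law is $\pi_k\propto((1-p)/p)^k$. Define
$$\boxed{\ \Gamma=\sum_{l=1}^K a_l\,\frac{\sum_{k\ge l}\pi_k/A_k^{2}}{\sum_{k\ge l}\pi_k/A_k}\ }\tag{2}$$

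**Standing assumption.** For some $\kappa\ge1$, some vector $w$, and all $l,t$,
$$I\preceq\Sigma\preceq\kappa I,\quad |B_l|\ge d/\kappa,\quad \kappa^{-1}\le\omega_l\le1,\quad |z|\le\kappa,\quad \|w_t-w\|\le\kappa\sigma .$$
For $\sigma>0$, any bounded task sequence satisfies the last condition for some $\kappa$. For $\sigma=0$ the tasks are identical. Put
$$e_t=\theta_t-w,\quad \delta_t=w_t-w,\quad R_t=\|e_t\|_\Sigma^2+\sigma^2,\quad \rho=\frac nd,\quad \mu=\frac{n+b^2}{d},$$
and assume $R_0>0$. Every loss $L_s(\theta_t)$ is within constant factors of $R_t$.

In the three lemmas below, we condition on the past before task $t$. Constants in $O$, $O_P$ and $\asymp$ depend only on $\kappa$. The symbols $o$ and $o_P$ refer to $\mu\to0$, uniformly in time and in the current state. We write $Y=O_*(x)$ if, for each fixed $j$, $(\mathbb E\|Y\|^j)^{1/j}\le C_jx$ once $\mu$ is small. Abbreviate
$$e=e_{t-1},\quad R=R_{t-1},\quad u=e-\delta_t,\quad L=\|u\|_\Sigma^2+\sigma^2\asymp R,\quad X=X_t,\quad r=Xu-\varepsilon_t .$$
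Then $r\sim N(0,LI_n)$. Finally, let
$$\bar H=\sum_k\pi_kH_k,\qquad Q=(d\bar H)^{-1},\qquad M_k=H_k\bar H^{-1},\qquad \gamma_k=\operatorname{tr}(M_kH_k\Sigma).$$
The quantities $K$, $Q$, $Q^{-1}$, $M_k$, $dH_k$ and $\gamma_k$ are all $O(1)$, and
$$\sum_k\pi_kM_k=I,\qquad \sum_k\pi_k\gamma_k=\Gamma.\tag{3}$$

**Lemma IV.1.** *For each fixed depth $k$:*

1. *$\Delta_k=O_*(\sqrt{\rho R})$, and $h^\top\Delta_k=O_*(\rho\sqrt R\,\|h\|)$ for every fixed vector $h$.*
2. *$\|e+\Delta_k\|_Q^2-\|e\|_Q^2=D_k+O_*(\rho^{3/2}R)$, where*
$$D_k=\tfrac1d\big(\gamma_k\|r\|^2-2\langle XM_ke,r\rangle\big)=O_*(\rho R).$$
3. *$\mathbb E\,(\|e+\Delta_k\|_\Sigma^2+\sigma^2)^{-2}=O(R^{-2})$.*

*Proof.* For a standard Gaussian vector $x\in\mathbb R^d$ and symmetric $U$, the Hanson–Wright inequality [14] gives
$$\Pr(|x^\top Ux-\operatorname{tr}U|>s\|U\|)\le2\exp\!\big(-c\min(s^2/d,\,s)\big).$$
A union bound over a $1/4$-net of the unit sphere of $\mathbb R^n$, of size at most $9^n$, yields
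$$XUX^\top=\operatorname{tr}(U\Sigma)I_n+O_*(\|U\|\sqrt{nd}).\tag{4}$$
In particular $X=O_*(\sqrt d)$, and $G:=XH_kX^\top=I+O_*(\sqrt\rho)$.

Put $S=S_k$ and $m=m_k$. Write $X_S=Z\Sigma_{SS}^{1/2}$, with $Z$ an $n\times m$ standard Gaussian matrix. For $m\ge n+4$ and $s\ge1$, [15, Prop. 10.4] states that
$$\Pr\Big(\|Z^+\|\ge \frac{s\,\mathrm e\sqrt m}{m-n+1}\Big)\le s^{-(m-n+1)}.$$
Since $G\succeq(c/d)ZZ^\top$, we get $G^{-1}=O_*(1)$ and hence $G^{-1}=I+O_*(\sqrt\rho)$.

Part 1 now follows from (1), because $r=O_*(\sqrt{nR})$ and $XH_kh=O_*(\sqrt n\,\|h\|/d)$.

The difference in part 2 equals
$$-\tfrac2d\langle XM_ke,G^{-1}r\rangle+r^\top G^{-1}(XH_kQH_kX^\top)G^{-1}r .$$
By (4), the matrix in parentheses is $(\gamma_k/d)I+O_*(\sqrt\rho/d)$. Substituting this and the expansion of $G^{-1}$ proves part 2.

For part 3, $\Delta_k$ lies in $T\mathcal V$, where $\mathcal V$ is the row space of $Z$ and $T=(dH_k)_{SS}\Sigma_{SS}^{1/2}$ has bounded condition number. The squared distance from a fixed unit vector to $\mathcal V$ is a variable $\mathsf B\sim\mathrm{Beta}(\frac{m-n}2,\frac n2)$. Applying this to the direction of $T^{-1}e_S$ gives $\|e+\Delta_k\|_\Sigma^2+\sigma^2\ge c\mathsf BR$. Finally,
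$$\mathbb E\,\mathsf B^{-2}=\frac{(m-2)(m-4)}{(m-n-2)(m-n-4)}=O(1).\qquad\blacksquare$$

Part 3 also shows that $R_t>0$ almost surely, so all the cosines are defined.

We next show that the decision is nearly independent of the update it controls. Let $v=g_{t-1}/\|g_{t-1}\|$ and $\nu^2=\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma$. Call the state before task $t$ *regular* if
$$\big|\|v\|_\Sigma^2-\nu^2\big|\le\mu^{1/4}\quad\text{and}\quad |v^\top\Sigma h|\le\mu^{1/4}\sqrt{R/b}\ \ \text{ for } h\in\{u,M_1e,\dots,M_Ke\}.$$

**Lemma IV.2.**

1. *From any state, the next state is regular with probability $1-o(1)$.*
2. *From a regular state, there are a standard normal $N$ and variables $D_1^\circ,\dots,D_K^\circ$ independent of $N$ such that $\mathbb E|D_k-D_k^\circ|=o(\rho R)$. The events $\{\cos(g_t,g_{t-1})>\tau\}$ and $\{N>z\}$ differ with probability $o(1)$.*

*Proof.* A hat denotes the first $b$ rows, so $g_t=\hat X^\top\hat r$. Given $r$, the rows of $X$ are independent Gaussians with means $r_i\Sigma u/L$ and covariance $\Sigma-\Sigma uu^\top\Sigma/L$. Using an auxiliary independent standard normal $N'$, we can therefore write
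$$\frac{g_t}{\|\hat r\|}=x+\Big(\frac{\|\hat r\|}{\sqrt L}-N'\Big)\frac{\Sigma u}{\sqrt L}=x+O_P(\sqrt b),\qquad x\sim N(0,\Sigma).$$
With $v'=g_t/\|g_t\|$, it follows that
$$\frac{\|g_t\|}{\|\hat r\|}=\sqrt{\operatorname{tr}\Sigma}\,\big(1+O_P(\sqrt{b/d})\big),\qquad \|v'\|_\Sigma^2=\nu^2+O_P(\sqrt{b/d}).\tag{5}$$

*Part 1.* The vectors tested in the next state belong to a list of $O(1)$ vectors $h=h_0+M\Delta_k$. Here $h_0$ is fixed with $\|h_0\|=O(\sqrt R)$, $M\in\{I,M_1,\dots,M_K\}$, and $k$ is a fixed depth. Permuting the samples leaves $\Delta_k$ unchanged. Exchangeability and Lemma IV.1 therefore give
$$\mathbb E\|\hat X\Sigma h\|^2=\tfrac bn\,\mathbb E\|X\Sigma h\|^2=O(bR).$$
By (5),
$$|v'^\top\Sigma h|\le\frac{\|\hat r\|}{\|g_t\|}\|\hat X\Sigma h\|=O_P(\sqrt{bR/d})=O_P(\mu^{1/2}\sqrt{R/b}).$$
Lemma IV.1 also gives $R_t/R=1+O_P(\rho)$. Together with (5), this proves part 1.

*Part 2.* Put $\bar v=v/\|v\|_\Sigma$ and $\xi=X\bar v\sim N(0,I_n)$. The pair
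$$X^\circ=X-\xi(\Sigma\bar v)^\top,\qquad r^\circ=X^\circ u-\varepsilon_t$$
is independent of $\xi$. Define $D_k^\circ$ by the formula for $D_k$ with $(X^\circ,r^\circ)$ in place of $(X,r)$.

By regularity, $r-r^\circ$ and $(X-X^\circ)M_ke$ each equal $\xi$ times a fixed scalar of size $o(\sqrt{R/b})$. Cauchy–Schwarz gives $\mathbb E|D_k-D_k^\circ|=o(\rho R)$.

The variable $N=\langle\hat\xi,\hat r^\circ\rangle/\|\hat r^\circ\|$ is standard normal and independent of $(X^\circ,r^\circ)$. The unit vectors along $\hat r$ and $\hat r^\circ$ differ by at most $2\|\hat r-\hat r^\circ\|/\|\hat r\|=o_P(b^{-1/2})$. Hence, by (5) and regularity,
$$\cos(g_t,g_{t-1})=\|v\|_\Sigma\,\frac{\|\hat r\|}{\|g_t\|}\,\frac{\langle\hat\xi,\hat r\rangle}{\|\hat r\|}=\frac{\sqrt{\operatorname{tr}\Sigma^2}}{\operatorname{tr}\Sigma}\,\big(N+o_P(1)\big).$$
Since $N$ has a bounded density, part 2 follows. ∎

Lemma IV.2 says that the depth moves like the walk $P$, however similar or dissimilar the tasks are. The approximation fails at occasional steps. The next lemma controls these failures over an infinite horizon.

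**Lemma IV.3.** *Let*
$$\bar f_t(e)=\Gamma\big(\|e-\delta_t\|_\Sigma^2+\sigma^2\big)-2e^\top\Sigma(e-\delta_t).$$
*For small $\mu$ there are adapted processes $W_t^\pm\asymp R_t$, with increments $O_*(\rho R)$, such that*
$$\mathbb E[W_t^+-W_{t-1}^+]\le\rho\bar f_t(e)+o(\rho R),\qquad \mathbb E[W_t^--W_{t-1}^-]\ge\rho\bar f_t(e)-o(\rho R).\tag{6}$$

*Proof.* Define $f_t(e)\in\mathbb R^K$ by
$$f_{t,k}(e)=\gamma_k\big(\|e-\delta_t\|_\Sigma^2+\sigma^2\big)-2e^\top M_k\Sigma(e-\delta_t).$$
Then $\mathbb ED_k=\rho f_{t,k}(e)$, and $\sum_k\pi_kf_{t,k}=\bar f_t$ by (3).

From any start, the walk is at depth 1 after $K$ steps with probability at least $p^K$. It therefore mixes at a geometric rate depending only on $\kappa$, and the series
$$\psi_t=\sum_{j\ge1}P^j(f_{t+j}-\bar f_{t+j}\mathbf 1)$$
converges. It satisfies
$$Pf_t+P\psi_t-\psi_{t-1}=\bar f_t\mathbf 1.\tag{7}$$
Each coordinate of $\psi_t(e)$ has the form $e^\top Ue+h^\top e+c_0$, with $U=O(1)$, $h=O(\sigma)$ and $c_0=O(\sigma^2)$. Set
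$$W_t=\|e_t\|_Q^2+\sigma^2+\rho\,\psi_{t,k_t}(e_t).$$
Apply Lemma IV.1, summing its error terms over the $K$ possible depths. This gives
$$W_t-W_{t-1}=D_{k_t}+\rho\big[\psi_{t,k_t}(e)-\psi_{t-1,k_{t-1}}(e)\big]+O_*(\rho^{3/2}R).$$

In a regular state, replace $k_t$ by the depth that the test $N>z$ would select, and then replace each $D_k$ by $D_k^\circ$. By Lemma IV.2 and Cauchy–Schwarz, the expectation changes by $o(\rho R)$. Independence and (7) then give the drift $\rho\bar f_t(e)+o(\rho R)$.

In every state, the drift is within $C_0\rho R$ of $\rho\bar f_t(e)$, for some $C_0=C_0(\kappa)$. Let $J_t$ indicate that the state after task $t$ is not regular, and define
$$W_t^\pm=W_t\pm C_0\rho R_tJ_t .$$
The added term at time $t-1$ cancels the error of an irregular state. The added term at time $t$ has expectation $o(\rho R)$, by Lemma IV.2 and Cauchy–Schwarz. This proves (6). The comparison with $R_t$ and the increment bound follow from the displayed formulas. ∎

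**Theorem IV.4.** *For every $\kappa\ge1$ and $\zeta>0$ there are $\mu_0,c,C>0$ such that hybrid training satisfies the following whenever $(n+b^2)/d\le\mu_0$.*

*(a) If $\Gamma\le2-\zeta$, then*
$$\mathbb ER_t\le C\big[(1-cn/d)^tR_0+\sigma^2\big].$$
*Suppose also that the $w_t$ are i.i.d. with mean $w$, independent of the features and noise. Let $\bar L(\theta)$ be the loss averaged over a fresh task, and let $L_*=\min\bar L$. Then every limit point $\ell$ of $\frac1T\sum_{t<T}\mathbb E\bar L(\theta_t)$ satisfies*
$$\Big|\ell-\frac{2}{2-\Gamma}L_*\Big|\le\zeta L_* .$$

*(b) If $\Gamma\ge2+\zeta$, then almost surely, for every task $s$,*
$$\liminf_{t\to\infty}\frac1t\log L_s(\theta_t)\ge \frac{cn}{d}.$$

*Proof.* Constants may now depend on $\zeta$. Expanding $\bar f_t$ gives
$$\bar f_t(e)=(\Gamma-2)R+O(\sigma\sqrt R).\tag{8}$$

(a) By (8), $\bar f_t(e)\le-\zeta R/2+C\sigma^2$. So (6) yields
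$$\mathbb EW_t^+\le(1-c\rho)\,\mathbb EW_{t-1}^++C\rho\sigma^2,$$
and iteration proves the first claim.

For i.i.d. tasks, apply (6) conditionally on the whole task sequence and then take expectations. We have $\bar L(\theta)=\|\theta-w\|_\Sigma^2+L_*$, with $L_*=\sigma^2+\mathbb E\|\delta_1\|_\Sigma^2$. Since $\delta_t$ is centered and independent of $e_{t-1}$,
$$\mathbb E\bar f_t(e_{t-1})=2L_*-(2-\Gamma)\,\mathbb E\bar L(\theta_{t-1}).$$
Sum both inequalities in (6) over $t\le T$ and divide by $\rho T$. The expectations $\mathbb EW_T^\pm$ are bounded, and $R_t\le\bar L(\theta_t)$. Hence $|2L_*-(2-\Gamma)\ell|\le o(1)\,\ell$, which proves the second claim.

(b) Write $W=W^-$ and $Y=W_t/W_{t-1}-1$, and condition on the past. By (6) and (8), there is a level $\ell_0=C\sigma^2$ such that $\mathbb EY\ge2c\rho$ whenever $W_{t-1}>\ell_0$. Lemma IV.3 gives $\mathbb EY^4=O(\rho^4)$. Part 3 of Lemma IV.1, summed over depths, gives $\mathbb E(1+Y)^{-2}=O(1)$. Above the level $\ell_0$ we therefore have
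$$\mathbb E\frac{W_{t-1}}{W_t}=1-\mathbb EY+\mathbb E\frac{Y^2}{1+Y}\le1-2c\rho+O(\rho^2)\le1-c\rho.\tag{9}$$

If $\sigma=0$, then (9) holds at every step. Thus $(1-c\rho)^{-t}/W_t$ is a nonnegative supermartingale, and it is bounded almost surely. This is the claimed growth, since $L_s(\theta_t)\asymp W_t$.

If $\sigma>0$, interpolation forces $\|\theta_t-w_t\|\ge\|\varepsilon_t\|/\|X_t\|$. These ratios are i.i.d. with unbounded support. So for each $j>1$, the first time $T$ with $W_T\ge j\ell_0$ is almost surely finite.

Consider $(1-c\rho)^{-(t-T)}/W_t$ for $t\ge T$, stopped when $W_t\le\ell_0$. By (9) it is a nonnegative supermartingale. The maximal inequality shows that it is stopped with probability at most $1/j$. On the complementary event it is almost surely bounded, which gives the claimed growth. Let $j\to\infty$. ∎

Theorem IV.4 includes initialized training as the case $K=1$, where $\Gamma=1$ and the long-run loss is $2L_*$. The following corollary compares the two rules.

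**Corollary IV.5.** *For $K\ge2$, as $z$ increases from $-\infty$ to $\infty$, $\Gamma$ decreases strictly from*
$$\Gamma_{\max}=\sum_{l=1}^K\frac{a_l}{A_l}$$
*to $1$. In the limit $\mu\to0$, a divergent range of thresholds therefore exists if $\Gamma_{\max}>2$ and does not exist otherwise. When $\Gamma<2$, hybrid training multiplies the long-run loss of initialized training by $1/(2-\Gamma)>1$.*

*Proof.* Put $q=(1-p)/p$, which increases with $z$. The $l$-th ratio in (2) is the mean of $1/A_k$ under weights proportional to $q^k/A_k$ on $k\ge l$. Its derivative in $\log q$ is the covariance of $k$ and $1/A_k$, which is negative for $l<K$. Its limits as $q\to0$ and $q\to\infty$ are $1/A_l$ and $1/A_K$. ∎

## V. Hybrid Training vs the Worst Schedule

We now replace the gradient test by an arbitrary sequence of depths fixed in advance. Take $\Sigma=I$, $\omega_l=1$, $w_t=w$, $\sigma>0$ and $\theta_0=w$. The learner starts at the correct parameter, so all excess loss is forgetting. The standing assumption is dropped, and we require only $m_1\ge n+2$.

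With $\chi(m)=2m^2-(n-1)m-2$, define
$$\alpha(m)=\frac{m-n}{\chi(m)},\qquad \beta(m)=\frac{(n+1)(2m-n)-2}{(m-n-1)\chi(m)},\qquad \eta(m)=\frac{n\chi(m)}{m(m-1)(m+2)}.$$
Write $\alpha_k,\beta_k,\eta_k$ for the values at $m_k$. Let $V_i$ be the second moment of coordinate $i$ of the error. The expected loss is $\mathcal R=\sigma^2+\sum_iV_i$, and the *frozen energy* at depth $k$ is $\mathcal F_k=\sigma^2+\sum_{i\notin S_k}V_i$, with $\mathcal F_0=\mathcal R$.

**Lemma V.1.** *We have $0<\eta_k<1$. A task at depth $k$ leaves $V_i$ unchanged for $i\notin S_k$, and for $i\in S_k$ it maps*
$$V_i\mapsto(1-\eta_k)V_i+\eta_k(\alpha_k\mathcal R+\beta_k\mathcal F_k).\tag{10}$$

*Proof.* Put $S=S_k$ and $m=m_k$, and let $P_0$ be the orthogonal projector onto $\ker X_S$. The new trainable error is
$$P_0e_S-X_S^+(X_{S^c}e_{S^c}-\varepsilon).$$
Given $e$, the vector in parentheses is centered, isotropic and independent of $X_S$. The cross terms therefore vanish. By rotation invariance and the inverse Wishart mean,
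$$\mathbb E\,X_S^+X_S^{+\top}=\frac{n}{m(m-n-1)}I=\eta_k(\alpha_k+\beta_k)I .$$
Rotation invariance also gives $\mathbb E[P_0e_Se_S^\top P_0\mid e]=c_1e_Se_S^\top+c_2\|e_S\|^2I$. The first two moments of $\mathrm{Beta}(\frac{m-n}2,\frac n2)$ yield
$$c_1+mc_2=\frac{m-n}m,\qquad c_1+c_2=\frac{(m-n)(m-n+2)}{m(m+2)}.$$
Solving gives $c_2=\eta_k\alpha_k>0$ and $c_1=1-\eta_k>0$. Adding the two contributions proves (10). ∎

The recursion (10) is monotone, which makes it possible to optimize over all schedules.

**Theorem V.2.** *Let $d_l=|B_l|$, and define*
$$\Pi_l=\prod_{j\le l}(1+d_j\beta_j),\qquad \Lambda=\sum_{l=1}^K\Pi_{l-1}\,d_l\alpha_l ,$$
*with $\Pi_0=1$. Then*
$$\sup_{\text{schedules}}\ \sup_t\ \mathbb EL_1(\theta_t)=\begin{cases}\dfrac{\Pi_K\,\sigma^2}{1-\Lambda}&\text{if }\Lambda<1,\\[2mm] \infty&\text{if }\Lambda\ge1.\end{cases}$$

*Proof.* For a trial level $\ell>0$, define backwards
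$$F_K=\sigma^2,\qquad \phi_l=\alpha_l\ell+\beta_lF_l,\qquad F_{l-1}=F_l+d_l\phi_l .$$
Multiplying the last equation by $\Pi_{l-1}$ and summing gives
$$F_0=\Pi_K\sigma^2+\Lambda\ell.\tag{11}$$

*Step 1: $\phi_1\ge\dots\ge\phi_K$.* On $m\ge n+2$ we use three elementary facts.

- The function $\chi(m)/m$ is positive and increasing.
- The function $\beta$ is decreasing, because $\beta\chi=2(n+1)+\frac{(n+1)(n+2)-2}{m-n-1}$.
- We have $\beta(m)\ge\frac n{m(m-n-1)}$, because $(n+1)(2m-n)-2\ge n(2m-n+1)\ge n\chi(m)/m$.

The first and third facts imply
$$\frac{\alpha_{l-1}}{\alpha_l}\ge\frac{1-n/m_{l-1}}{1-n/m_l}=1-\frac{nd_l}{m_{l-1}(m_l-n)}\ge1-d_l\beta_{l-1}.$$
Using $\phi_l\ge\alpha_l\ell$ and the second fact,
$$\phi_{l-1}\ge(\alpha_{l-1}+d_l\beta_{l-1}\alpha_l)\ell+\beta_lF_l\ge\phi_l.$$

*Step 2: upper bound.* Let $\Lambda<1$ and $\ell=\Pi_K\sigma^2/(1-\Lambda)$, so that $F_0=\ell$. Consider the box in which $V_i\le\phi_l$ for all $l$ and $i\in B_l$. Inside it, $\mathcal R\le\ell$ and $\mathcal F_k\le F_k$. By (10), a task at depth $k$ replaces each trainable $V_i$ by a convex combination of itself and a number at most $\phi_k$. By Step 1 the box is invariant. It contains the initial state $V=0$, so $\mathcal R\le\ell$ at all times.

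*Step 3: lower bound.* Take any $\ell$ with $F_0\ge\ell$. We prove the following by induction on $k$.

> For each $\lambda\in(0,1)$ there is a finite schedule, using depths at most $k$, with this property. For every $s\ge0$, it takes every state with $\mathcal F_k\ge sF_k$ to a state with $V_i\ge\lambda s\phi_l$ for all $l\le k$ and $i\in B_l$.

For $k=0$ the empty schedule works. Let $k\ge1$, and let $\mathcal S$ be the schedule for $k-1$ with parameter $\lambda'$. Depths at most $k$ leave $\mathcal F_k$ unchanged.

Suppose $V_i\ge xs\phi_k$ on $B_k$ for some $x\in[0,1]$. Then $\mathcal F_{k-1}\ge xsF_{k-1}$, so running $\mathcal S$ gives
$$\mathcal R\ge\lambda'xsF_0\ge\lambda'xs\ell .$$
Now train once at depth $k$. By (10), the bound on $B_k$ holds with $x$ replaced by
$$(1-\eta_k)x+\eta_k(\lambda'\vartheta x+1-\vartheta),\qquad \vartheta=\alpha_k\ell/\phi_k\in(0,1).$$
Starting from $x=0$, repetition drives $x$ up to $(1-\vartheta)/(1-\lambda'\vartheta)$. This limit tends to $1$ as $\lambda'\to1$. Choose $\lambda'$ and the number of repetitions so that $\lambda'x\ge\lambda$, and finish with $\mathcal S$. This completes the induction.

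Taking $k=K$, $s=1$ and $\lambda\to1$ shows that the supremum is at least $F_0\ge\ell$. By (11), we may take $\ell=\Pi_K\sigma^2/(1-\Lambda)$ if $\Lambda<1$, and any $\ell$ if $\Lambda\ge1$. ∎

For $K=1$, Theorem V.2 gives the excess loss $d\sigma^2/(d-n-1)$, in agreement with [5]. Every fixed depth is likewise stable, because its frozen error acts as constant noise. Unbounded forgetting is therefore caused by switching. Call a set of depths *safe* if $\Lambda<1$.

**Corollary V.3.**

1. *Fix the block proportions and let $n/d\to0$. Then $\Lambda\to\Gamma_{\max}/2$. If $\Gamma_{\max}<2$, the worst loss tends to $2\sigma^2/(2-\Gamma_{\max})$.*
2. *Allow every trainable size from $\lceil xd\rceil$ to $d$, with $x\in(0,1)$ fixed. As $n/d\to0$, these depths are safe if $x>1/\mathrm e$ and unsafe if $x<1/\mathrm e$.*
3. *Initialized training together with one frozen mode having $m$ trainable parameters is safe exactly when*
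$$(d-m)(d-n)(2m-n-1)<(m-n-1)\,\chi(d).$$
*As $n/d\to0$, the critical size is $m\sim\sqrt{(n+1)d/2}$.*

*Proof.* For $m\asymp d$ we have $\alpha(m)=(1+O(\rho))/(2m)$ and $\beta(m)=O(\rho/d)$. Hence $\Pi_K\to1$ and $\Lambda=\frac12\sum_ld_l/m_l+o(1)$. This proves part 1. In part 2 the sum tends to $1+\log(1/x)$.

For part 3, substitute the identity
$$\frac{1+m\beta(m)}{1-m\alpha(m)}=\frac{2m-n-1}{m-n-1}$$
into $\Lambda<1$. The ratio of the left side of the resulting inequality to its right side decreases in $m$. At $m=x\sqrt{(n+1)d}$ it equals
$$1+\Big(\frac1{2x}-x\Big)\sqrt{\frac{n+1}d}+O(\rho),$$
so the transition is at $x=1/\sqrt2$. ∎

Part 1 gives the same boundary and the same loss as Theorem IV.4 in the limit $z\to-\infty$, taken after $\mu\to0$. Thus a gradient test that usually judges the tasks to be similar is asymptotically as harmful as the worst preassigned schedule.

## VI. Implications on Practical CL

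### A. Number of Blocks

For equal $a_l$, $\Gamma_{\max}$ is the harmonic number $1+\frac12+\dots+\frac1K$, which first exceeds 2 at $K=4$. Table I evaluates (2) at the neutral threshold $\tau=0$.

**Table I.** Equal blocks in the limit $\mu\to0$. The entries are rounded values of the formulas above.

| Blocks $K$ | 1 | 2 | 3 | 4 | 9 | 13 | 14 |
|---|---|---|---|---|---|---|---|
| $\Gamma_{\max}$ | 1 | 1.500 | 1.833 | 2.083 | 2.829 | 3.180 | 3.252 |
| $\Gamma$ at $\tau=0$ | 1 | 1.333 | 1.509 | 1.622 | 1.889 | 1.990 | 2.009 |
| Long-run loss$/L_*$ at $\tau=0$ | 2 | 3 | 4.1 | 5.3 | 18 | 200 | diverges |

### B. Block Learning Rates

The layer-wise decay used empirically in [2] removes the instability. It changes neither the gradient test nor the exact fitting of each new task.

**Corollary VI.1.** *If $a_{l+1}\le\frac23a_l$ for all $l$, then $\Gamma<1.98$ for every $K$ and every threshold. Hence Theorem IV.4(a) applies.*

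*Proof.* The hypothesis gives $a_l/A_l\le\frac12\big((3/2)^l-1\big)^{-1}$. For $l\ge4$ we have $(3/2)^l-1\ge\frac{65}{81}(3/2)^l$. Therefore
$$\Gamma\le\Gamma_{\max}\le1+\tfrac25+\tfrac4{19}+\tfrac{24}{65}<1.98.\qquad\blacksquare$$

## VII. Conclusion

With a small probe, the gradient test of [1] drives the trainable depth like a random walk. The resulting learner is stable for $\Gamma<2$ and diverges almost surely for $\Gamma>2$. In the isotropic model its limiting behavior matches the exact worst case over preassigned schedules.

These results concern linear models and long streams, so they do not contradict the short deep-network experiments of [1]. Theorem IV.4 does not cover the critical case $\Gamma=2$, thresholds outside the $d^{-1/2}$ window, or probes of order $\sqrt d$ and larger. The worst schedule for correlated features also remains open.

## References

[1] J. He, L. Bai, and X. Yang, "Exploring the impact of parameter update magnitude on forgetting and generalization of continual learning," arXiv:2602.20796, 2026.

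[2] J. Howard and S. Ruder, "Universal language model fine-tuning for text classification," in *Proc. ACL*, 2018.

[3] P.-T. Iordache, E. Burceanu, and M. Dascalu, "Same methods, different rankings: Trainable depth as an evaluation variable in continual learning," arXiv:2604.21927, 2026.

[4] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" in *Proc. COLT*, 2022.

[5] S. Lin, P. Ju, Y. Liang, and N. Shroff, "Theory on forgetting and generalization of continual learning," in *Proc. ICML*, 2023.

[6] P. Ju, S. Lin, M. S. Squillante, Y. Liang, and N. B. Shroff, "Generalization performance of transfer learning: Overparameterized and underparameterized regimes," arXiv:2306.04901, 2023.

[7] M. Hellkvist, A. Özçelikkale, and A. Ahlén, "Distributed continual learning with CoCoA in high-dimensional linear regression," arXiv:2312.01795, 2023.

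[8] H.-C. Shin and A. H. Sayed, "Mean-square performance of a family of affine projection algorithms," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[9] S. Werner, M. L. R. de Campos, and P. S. R. Diniz, "Partial-update NLMS algorithms with data-selective updating," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[10] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks, Part I: Modeling and stability analysis," arXiv:1312.5434, 2013.

[11] S. Pesme, A. Dieuleveut, and N. Flammarion, "On convergence-diagnostic based step sizes for stochastic gradient descent," in *Proc. ICML*, 2020.

[12] G. G. Yin and V. Krishnamurthy, "Least mean square algorithms with Markov regime-switching limit," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[13] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[14] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

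[15] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.
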